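# Characterizing Contraction of the Transformed Bellman Operator in Stochastic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) agents must often represent returns that span many orders of magnitude. A widely used remedy is to store a compressed value $h(Q)$ and update it with the transformed Bellman operator of Pohlen et al. (2018). For stochastic dynamics, however, that work proved contraction only for very small discount factors (below $0.02$ for its transform) and left the realistic regime open. We resolve this question. For any smooth transform, discount factor and reward range, we show that a single number $\kappa$ governs the operator. If $\kappa<1$, one scalar change of scale makes it a $\kappa$-contraction on all tasks simultaneously. If $\kappa>1$, some task has at least three fixed points. For the square-root and logarithmic transforms, we give an explicit necessary and sufficient condition for uniqueness. Rewards of one sign are harmless at every discount factor $\gamma$, whereas penalties of order $1-\gamma$ can destroy uniqueness. We also identify all transforms that never fail, and quantify the resolution that any well-posed transform must give up.

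## 1 Introduction

Value-based RL is sensitive to the scale of its rewards. Proposed remedies include reward clipping (Mnih et al., 2015), adaptive normalization (van Hasselt et al., 2016), and nonlinear compression of the value function (Pohlen et al., 2018). This paper concerns the last of these, which was adopted by agents such as R2D2 (Kapturowski et al., 2019) and MuZero (Schrittwieser et al., 2020).

In a deterministic task, compression by a function $h$ is only a change of variables. In a stochastic task, $h$ does not commute with the expectation, and a different operator results. Pohlen et al. (2018, Appendix A) show that it is a contraction when $\gamma<1/(L_hL_{h^{-1}})$, where $L$ denotes a Lipschitz constant. For their transform this requires $\gamma<0.02$, while their agent uses $\gamma=0.999$. They leave the contraction properties in stochastic tasks as an open question. To our knowledge, even uniqueness of the fixed point has remained undecided at such discount factors.

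Our approach comes from compositional RL. Adamczyk et al. (2023) obtain double-sided bounds for a task with reward $f(r)$ by passing the scalar function $f$ through the Bellman backup one operation at a time. Each of the three operations (the maximum, the discounted sum and the expectation) imposes a condition on $f$ alone. We use this idea to compare two value estimates for the *same* task, and treat the scalar function as an unknown. We then prove that the method is complete: whenever no suitable function exists, there is a task with several fixed points.

**Main contributions**

- A characterization of the optimal contraction factor of the transformed Bellman operator, for every transform, discount factor and reward range (Theorem 4.2).
- An explicit necessary and sufficient condition for uniqueness, for a class containing the square-root and logarithmic transforms (Theorem 5.2). A one-state counterexample covers the published hyperparameters (Section 6).
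- A classification of the transforms that are well posed on all tasks, and an exponential trade-off between compression and resolution (Section 4.2).

## 2 Background

A **task** is a Markov decision process with finite state and action sets $\mathcal S,\mathcal A$ and discount factor $\gamma\in(0,1)$. Each pair $(s,a)$ has a finitely supported joint distribution of reward and next state $(r,s')$. Scalar functions and inequalities are applied to tables entrywise, and $\|\cdot\|$ is the maximum norm.

**Definition 2.1.** A **transform** is a continuously differentiable function $h:\mathbb R\to\mathbb R$ with $h'>0$. Its **transformed Bellman operator** acts on tables $q:\mathcal S\times\mathcal A\to h(\mathbb R)$ by
$$
(T_hq)(s,a)=\mathbb E\Big[f_r\big(\max_{a'}q(s',a')\big)\,\Big|\,s,a\Big],\qquad f_r(u)=h\big(r+\gamma h^{-1}(u)\big). \tag{1}
$$

The agent stores $q$ and interprets $Q=h^{-1}(q)$ as its action values. The two main examples are
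$$
h_\varepsilon(x)=\operatorname{sign}(x)\big(\sqrt{1+|x|}-1\big)+\varepsilon x\quad(\varepsilon\ge0),\qquad \operatorname{symlog}(x)=\operatorname{sign}(x)\log(1+|x|).
$$
Pohlen et al. use $(\gamma,\varepsilon)=(0.999,10^{-2})$, and R2D2 uses $(0.997,10^{-3})$. The symlog function was popularized by Hafner et al. (2023). Their critic, in its revised form, averages in the original units and is not an instance of Eq. (1).

A **reward range** is a nonempty open interval $\mathcal R$, possibly unbounded. We write $X=\mathcal R/(1-\gamma)$ for the corresponding range of values, and $U=h(X)$. The maps $f_r$ have two elementary properties:

- **(P1)** For $r\in\mathcal R$, $f_r$ maps $U$ into $U$. Both $f_r(u)$ and $f_r'(u)>0$ are jointly continuous in $(r,u)$.
- **(P2)** Every $u\in U$ is fixed by some $f_r$ with $r\in\mathcal R$, namely $r=(1-\gamma)h^{-1}(u)$.

For a task with rewards in $\mathcal R$, fixed points exist and their entries lie in $U$ (Lemma A.1).

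**Definition 2.2.** The transform $h$ is **well posed** on $(\gamma,\mathcal R)$ if $T_h$ has exactly one fixed point for every task with discount factor $\gamma$ and rewards in $\mathcal R$.

In a task with a single action, $T_h$ is differentiable, with nonnegative Jacobian
$$
J(s,t)=\mathbb E\big[f_r'(q(s'))\,\mathbf 1\{s'=t\}\mid s\big].
$$

**Definition 2.3.** The **growth factor** $\kappa=\kappa(h,\gamma,\mathcal R)$ is the supremum of the spectral radius $\rho(J)$ over all fixed points of all single-action tasks with discount factor $\gamma$ and rewards in $\mathcal R$.

A deterministic one-state task shows that $\kappa\ge\gamma$.

## 3 Previous Work

Besides the Lipschitz condition above, Pohlen et al. (2018) treat linear transforms and deterministic tasks. Van Hasselt et al. (2019) place Eq. (1) among general non-linear Bellman equations, and also bound its contraction factor by a product of Lipschitz constants.

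Van Seijen et al. (2019) and Fatemi and Tavakoli (2022) observe that averaging in the transformed space is biased, and design different updates that recover the ordinary optimal values. A side remark in the latter work (Section 2.1) describes the uncorrected operator as a contraction for convex or concave maps. Remark 5.5 shows that this needs further hypotheses. Their main theorem concerns the corrected update and is unaffected.

The closest results concern recursive utility in economics. Marinacci and Montrucchio (2010) prove uniqueness for Blackwell and Thompson aggregators, using conditions of increasing absolute and relative risk aversion, respectively. These correspond to the choices $w(x)=1$ and $w(x)=x$ in Eq. (4) below. Werner (2024) obtains weaker sufficient conditions by allowing ordinal changes of scale, and Lemma 4.1 should be read as a differential version of such conditions. Bloise et al. (2024) study multiple solutions through Tarski's theorem. Borovička and Stachurski (2020) give a necessary and sufficient spectral condition for Epstein–Zin utility with a given consumption process. More recent work covers unbounded consumption (Montrucchio and Stanca, 2026) and CES aggregators (Jaśkiewicz and Nowak, 2026).

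What we add to this literature is a converse for arbitrary transforms, which shows that a scalar change of scale always attains the best possible factor. We also compute the resulting thresholds exactly.

## 4 General Transforms

### 4.1 Contraction on All Tasks

We begin with the conditions under which a change of scale can be passed through the backup. All proofs are in the Supplementary Material.

**Lemma 4.1 (Concave Conditions).** *Let $c>0$, and let $\psi:U\to(0,\infty)$ satisfy:*

1. *$\psi$ is concave;*
2. *$f_r'(u)\,\psi(u)\le c\,\psi(f_r(u))$ for all $r\in\mathcal R$ and $u\in U$.*

*Let $g$ be an antiderivative of $1/\psi$. Then, for every task with rewards in $\mathcal R$ and all tables $q,\tilde q$ with entries in $U$,*
$$
\|g(T_hq)-g(T_h\tilde q)\|\le c\,\|g(q)-g(\tilde q)\|. \tag{2}
$$
*If $c<1$, the fixed point $q_h$ is unique, and every such table $q$ gives the double-sided bound*
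$$
g(q)-C\le g(q_h)\le g(q)+C,\qquad C=\frac{\|g(T_hq)-g(q)\|}{1-c}. \tag{3}
$$

We call such a function $\psi$ a **gauge with factor $c$**. In terms of its **weight** $w(x)=\psi(h(x))/h'(x)$, the second condition does not involve $h$:
$$
\gamma\,w(v)\le c\,w(r+\gamma v)\qquad\text{for all } v\in X,\ r\in\mathcal R. \tag{4}
$$
A constant gauge recovers the Lipschitz condition of Pohlen et al. Our first main result states that optimizing over gauges loses nothing.

**Theorem 4.2 (Completeness).** *For $0<c<\infty$, a gauge with factor $c$ exists if and only if $c\ge\kappa$. Moreover:*

1. *If $\kappa<1$, then $h$ is well posed, and a single function $g$ makes $T_h$ a $\kappa$-contraction on every task, in the sense of Eq. (2).*
2. *If $\kappa=1$, a single function $g$ makes $T_h$ nonexpansive on every task.*
3. *If $\kappa>1$, some single-action task has at least three fixed points. On that task, $T_h$ is not a contraction in any metric.*

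The proofs of Eq. (2) and of the first sentence of Theorem 4.2 use only (P1) and (P2). Both statements therefore hold for any non-linear Bellman equation whose maps $f_r$ have these properties, with $\kappa$ computed over fixed points with entries in $U$.

For bounded reward ranges, the middle case occurs only on the boundary of the third.

**Lemma 4.3.** *Let $\mathcal R=(r_-,r_+)$ be bounded. If $\kappa\le1$ for all parameters in a neighborhood of $(\gamma,r_-,r_+)$, then $\kappa(h,\gamma,\mathcal R)<1$.*

Uniqueness is also all that tabular learning requires. Consider the update
$$
q_{t+1}(s,a)=(1-\eta_t(s,a))\,q_t(s,a)+\eta_t(s,a)\,f_r\big(\max_{a'}q_t(s',a')\big), \tag{5}
$$
where $(r,s')$ is a fresh sample for $(s,a)$. The step size $\eta_t(s,a)\in[0,1]$ is chosen before the sample is drawn, and is zero for pairs that are not updated.

**Lemma 4.4.** *Suppose $T_h$ has a unique fixed point $q_h$ on a given task. Then $T_h^nq\to q_h$ for every $q$. Suppose also that, almost surely and for all $(s,a)$, $\sum_t\eta_t(s,a)=\infty$ and $\sum_t\eta_t(s,a)^2$ is bounded by a constant. Then the iterates of Eq. (5) converge to $q_h$ almost surely from every initial table.*

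### 4.2 Consequences for the Choice of Transform

When nothing is known about the rewards, the growth factor has a closed form. Let $\phi=h'\circ h^{-1}$, and let $\hat\phi$ be its least concave majorant on $h(\mathbb R)$, with $\hat\phi=\infty$ if there is none.

**Corollary 4.5 (Unrestricted Rewards).** *We have $\kappa(h,\gamma,\mathbb R)=\gamma\sup(\hat\phi/\phi)$. In particular:*

1. *If $h(\mathbb R)=\mathbb R$, then $\kappa(h,\gamma,\mathbb R)=\gamma L_hL_{h^{-1}}$.*
2. *$h$ is well posed on $(\gamma,\mathbb R)$ for every $\gamma$ if and only if $h'$ is log-concave. In that case $h^{-1}\circ T_h\circ h$ is a $\gamma$-contraction in the maximum norm.*

Thus the threshold of Pohlen et al. cannot be raised for their transform without restricting the rewards. Among transforms unbounded in both directions, only the affine ones are always well posed. Bounded transforms such as $\tanh$ can be always well posed. Log-concavity of $h'$ is the condition of increasing absolute risk aversion, so the sufficiency in the second statement is essentially that of Marinacci and Montrucchio (2010).

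A saturating transform distinguishes large values poorly. The next result shows that this cost is unavoidable, even if $h$ is designed for a known reward range and discount factor.

**Theorem 4.6 (Cost of Compression).** *Let $h(0)=0$, and suppose $h$ is well posed on $(\gamma,\mathcal R)$ with $X=(-m,m)$. Let $\Lambda=mh'(0)/h(m)$ be the factor by which $h$ compresses $[0,m]$, relative to its slope at zero. Then*
$$
\frac{h(m)-h(m/2)}{h(m)}\le e^{-\gamma\Lambda/4}. \tag{6}
$$
*Conversely, for each $\Lambda>1$ there is a transform, well posed for all $\gamma$ and $\mathcal R$, for which the left side is at least $\frac12e^{-\Lambda/2}$.*

For example, the inverse hyperbolic sine violates Eq. (6) once $m$ is large.

## 5 Square-Root and Logarithmic Transforms

### 5.1 An Exact Criterion

We now turn to bounded rewards and to the transforms used in practice.

**Definition 5.1.** A transform is **mild** if it is odd and $k(x)=h'(0)/h'(x)$ is nondecreasing and concave on $[0,\infty)$.

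For symlog, $k(x)=1+x$. For $h_\varepsilon$, $k$ is proportional to $t/(1+2\varepsilon t)$ with $t=\sqrt{1+x}$. Both transforms are therefore mild.

For $m,\ell,b>0$ and $x\ge0$, define
$$
W_m(x)=k(x)\left(1-\frac{h(x)}{h(m)}\right),\qquad K(\ell,b)=\gamma\max_{0\le x\le \ell/\gamma}W_{b/(1-\gamma)}(x). \tag{7}
$$

**Theorem 5.2.** *Let $h$ be mild, $\gamma\in(0,1)$ and $\ell,b\in(0,\infty)$. The following are equivalent:*

1. *$h$ is well posed on $(\gamma,(-\ell,b))$.*
2. *$\kappa(h,\gamma,(-\ell_0,b_0))<1$ whenever $0<\ell_0<\ell$ and $0<b_0<b$.*
3. *$K(\ell,b)\le1$ and $K(b,\ell)\le1$.*

*When these conditions fail, there is a task with two states and one action that has at least three fixed points.*

Every task with rewards in $(-\ell,b)$ has its rewards in one of the smaller ranges of the second condition. Hence there is no undecided case for mild transforms. Either every task yields a contraction, with the bounds of Eq. (3) and the convergence of Lemma 4.4, or uniqueness already fails with two states.

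### 5.2 Thresholds in Closed Form

The criterion simplifies when the rewards are bounded on one side only.

**Corollary 5.3 (Largest Safe Penalty).** *A mild transform is well posed on $(\gamma,(-\ell,\infty))$, where $\ell>0$, if and only if*
$$
h'(\ell/\gamma)\ge\gamma\,h'(0). \tag{8}
$$
*The same criterion holds for $(-\infty,\ell)$. When it fails, there is a counterexample whose rewards are a deterministic function of the current state.*

Eq. (8) holds for all sufficiently small $\ell$. Nonnegative rewards of any size therefore give a contraction for every $\gamma<1$, and so do nonpositive rewards. The tolerance for rewards of the opposite sign is small, as Table 1 shows.

| Transform | Largest $\ell$ satisfying Eq. (8) | Example |
|---|---|---|
| symlog | $1-\gamma$ | $0.003$ at $\gamma=0.997$ |
| $h_0$ | $(1-\gamma^2)/\gamma$ | $0.00601$ at $\gamma=0.997$ |
| $h_\varepsilon$ | $\gamma(\gamma_\varepsilon^{-2}-1)$ | $0.00602$ at $(\gamma,\varepsilon)=(0.997,10^{-3})$ |
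| | | $0.00204$ at $(\gamma,\varepsilon)=(0.999,10^{-2})$ |

**Table 1: Exact penalty thresholds.** Here $\gamma_\varepsilon=\gamma-2\varepsilon(1-\gamma)$. If $\gamma_\varepsilon\le0$, which is equivalent to $\gamma L_hL_{h^{-1}}\le1$, then every $\ell$ is allowed.

A second simplification occurs for symmetric rewards.

**Corollary 5.4 (Largest Safe Value Range).** *Let $h$ be mild and $m>0$. Then $h$ is well posed with $X=(-m,m)$ for every $\gamma$ if and only if*
$$
k'(0^+)\le\frac1m+\frac{h'(0)}{h(m)}.
$$

The largest such $m$ is $(7+\sqrt{17})/2\approx5.56$ for $h_0$, and approximately $3.24$ for symlog. On ranges this small, the transforms compress very little.

**Remark 5.5.** These failures do not depend on the S-shape of $h$. The Jacobian in the counterexample for $(-\ell,\infty)$ involves $h$ only on $[0,\infty)$. By Lemma A.2, the same task has three fixed points under the *concave* transform equal to $x$ for $x\le0$ and to $\log(1+x)$ for $x\ge0$.

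## 6 Example

Multiple fixed points also arise without rare transitions or large rewards. Consider one state and one action, with reward $+1$ with probability $0.55$ and $-1$ otherwise. Let $\gamma\in[0.997,1)$, so that the true value is $0.1/(1-\gamma)>33$. Let $h$ be symlog, or $h_\varepsilon$ with $0\le\varepsilon\le10^{-2}$.

The fixed points are $q=h(v)$, where $v$ is a zero of
$$
F(v)=0.55\,h(\gamma v+1)+0.45\,h(\gamma v-1)-h(v).
$$
We determine the sign of $F$ at four points.

- $F(0)=0.1\,h(1)>0$.
- $F(1)\le0.55\,h(2)-h(1)$. This bound equals $0.55(\sqrt3-1)-(\sqrt2-1)+0.1\varepsilon<-0.01$ for $h_\varepsilon$, and $0.55\log3-\log2<-0.08$ for symlog.
- Since $24\gamma\ge23.928$, for $h_\varepsilon$ we have
$$F(24)\ge0.55\sqrt{25.928}+0.45\sqrt{23.928}-5+0.028\,\varepsilon>0.0017.$$
For symlog we have
$$F(24)\ge0.55\log1.03712+0.45\log0.95712>0.0002.$$
- At $v=1/(1-\gamma)$ we have $\gamma v+1=v$, so $F(v)<0$.

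There are therefore fixed points with $v$ in each of $(0,1)$, $(1,24)$ and $(24,\infty)$. By monotonicity, value iteration started at $v=0$ stays below $1$ forever, while value iteration started at $v=24$ converges to a value above $24$.

The multiplicity affects behavior. Add a start state with two zero-reward actions, one leading to the state above and one leading to an absorbing state of value $10$. Initialized at zero, the agent converges to the second action, which is suboptimal. Initialized at $Q=24$, it converges to the first. Both limits have zero Bellman residual.

## 7 Discussion

We have determined when the transformed Bellman operator is a contraction in stochastic tasks. Passing a scalar function through the backup gives a sufficient condition, and Theorem 4.2 shows that this condition is exact. For mild transforms, the gauge can be taken to be a tent function, and two-state tasks detect every failure.

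The criterion has a simple interpretation. A penalty moves the target from $v$ toward zero, where $h$ is steepest, so an error in the stored value can be multiplied by $\gamma h'(0)/h'(v)$. In a deterministic task these slope ratios cancel around every cycle. In a stochastic task, an occasional transition to a valuable state holds the estimate at $v$, and the same amplification can be repeated. The factor $1-h(x)/h(m)$ in Eq. (7) is the probability that this transition does not occur.

Our results are worst-case statements about the tabular, one-step operator. They do not measure how often deep agents with multi-step targets encounter several fixed points. A unique fixed point may also still be biased relative to the ordinary optimal values. Finally, for transforms that are not mild, we obtain only nonexpansiveness in the boundary case $\kappa=1$. Natural next steps are to extend the criterion to multi-step and entropy-regularized backups, and to use Eq. (3) for clipping during training.

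---

# Supplementary Material

## A Monotonicity

The operator $T_h$ is continuous and order preserving. The following two lemmas are standard arguments for such maps (see Amann, 1976), which we include for completeness.

**Lemma A.1.** *Fix a task. Call an interval $[v_-,v_+]$ admissible if it contains $r/(1-\gamma)$ for every reward $r$ of the task.*

1. *If the entries of $q$ lie in $h([v_-,v_+])$ for an admissible interval, then so do all iterates of Eqs. (1) and (5).*
2. *If $q\le T_hq$, there is a fixed point $\ge q$. If $q\ge T_hq$, there is a fixed point $\le q$.*
3. *A fixed point exists. If the rewards lie in $\mathcal R$, all entries of all fixed points lie in $U$.*

*Proof.* The number $r+\gamma v$ is a convex combination of $r/(1-\gamma)$ and $v$, which gives the first claim. Every table lies in the image of some admissible interval. If $q\le T_hq$, the iterates therefore increase within a compact set, and their limit is a fixed point by continuity. The reverse case is the same.

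The constant table $h(v_-)$ satisfies $q\le T_hq$, so a fixed point exists. If $h(Q)$ is a fixed point, then $\max Q\le r_{\max}+\gamma\max Q$ and $\min Q\ge r_{\min}+\gamma\min Q$, where $r_{\min},r_{\max}$ are the extreme rewards of the task. Hence the entries of $Q$ lie in $X$. ∎

**Lemma A.2.** *If a single-action task has a fixed point $q$ with $\rho(J)>1$, then it has at least three fixed points.*

*Proof.* By the Perron–Frobenius theorem, $Jz=\rho(J)z$ for some nonzero $z\ge0$. As $t\downarrow0$,
$$T_h(q+tz)=q+t\rho(J)z+o(t).$$
For small $t>0$, this exceeds $q+tz$ on the support of $z$. Off the support, monotonicity gives $T_h(q+tz)\ge q=q+tz$. By Lemma A.1 there is a fixed point $\ge q+tz$. In the same way, there is one $\le q-tz$. Together with $q$, these are three distinct fixed points. ∎

## B Proofs for General Transforms

### Proof of Lemma 4.1

Let $\Delta=\|g(q)-g(\tilde q)\|$ and fix $(s,a)$. Following Adamczyk et al. (2023), we treat the three operations of the backup in turn.

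*The maximum.* Put $u=\max_{a'}q(s',a')$ and $\tilde u=\max_{a'}\tilde q(s',a')$. Since $g$ is increasing, it commutes with the maximum, so $|g(u)-g(\tilde u)|\le\Delta$.

*The reward and discount.* By the second condition,
$$0<(g\circ f_r)'=\frac{f_r'}{\psi\circ f_r}\le\frac c\psi=c\,g'.$$
The targets $Y_0=f_r(u)$ and $Y_1=f_r(\tilde u)$ therefore satisfy $|g(Y_1)-g(Y_0)|\le c\Delta$.

*The expectation.* For $t\in[0,1]$, define $Y_t\in U$ by $g(Y_t)=(1-t)g(Y_0)+t\,g(Y_1)$. A concave function on an open interval is continuous, so $g$ is $C^1$ and $|dY_t/dt|\le c\Delta\,\psi(Y_t)$. By Jensen's inequality,
$$
\left|\frac{d}{dt}g(\mathbb EY_t)\right|\le c\Delta\,\frac{\mathbb E\,\psi(Y_t)}{\psi(\mathbb EY_t)}\le c\Delta .
$$
Integrating over $[0,1]$ proves Eq. (2).

If $c<1$, uniqueness follows from Eq. (2) and Lemma A.1. The triangle inequality then gives
$$\|g(q)-g(q_h)\|\le\|g(q)-g(T_hq)\|+c\,\|g(q)-g(q_h)\|,$$
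which is Eq. (3). ∎

### Proof of Theorem 4.2

Suppose first that $\psi$ is a gauge with factor $c$. At a fixed point $q$ of a single-action task, put $z=\psi(q)>0$. Then
$$
(Jz)(s)=\mathbb E\big[f_r'(q(s'))\,\psi(q(s'))\big]\le c\,\mathbb E\,\psi\big(f_r(q(s'))\big)\le c\,\psi\big((T_hq)(s)\big)=c\,z(s).
$$
Thus $\rho(J)\le c$, and so $\kappa\le c$.

Conversely, suppose $\kappa\le c<\infty$. We construct a gauge on finite grids and pass to the limit. Step 2 is a policy-improvement argument in the style of Howard and Matheson (1972). The conclusion is analogous to the theorem of Berger and Wang (1992) on joint spectral radii. Neither result is needed for the proof.

**Step 1: tasks on a grid.** Choose finite sets $G\subset U$ and $R\subset\mathcal R$ such that every $u\in G$ is fixed by some $f_r$ with $r\in R$. This is possible by (P2). Let $D$ be the convex hull of $\{f_r(y):r\in R,\ y\in G\}$, so that $G\subset D\subset U$.

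For $u\in D$, let $\Pi(u)$ be the set of distributions $\mu$ of $(r,y)$ on $R\times G$ with $\mathbb E_\mu f_r(y)=u$. It is a nonempty polytope. For $z:G\to(0,\infty)$, define
$$
(Lz)(u)=\max_{\mu\in\Pi(u)}\mathbb E_\mu\big[f_r'(y)\,z(y)\big],\qquad u\in D.
$$
The maximum is attained at a vertex of $\Pi(u)$, and it is positive. A mixture of elements of $\Pi(u_1)$ and $\Pi(u_2)$ is feasible for the same mixture of $u_1$ and $u_2$. Hence $Lz$ is concave on $D$.

A *selection* $\sigma$ assigns a vertex $\mu_u$ of $\Pi(u)$ to each $u\in G$. It defines a single-action task with state set $G$, in which state $u$ draws its reward and next state from $\mu_u$. By construction, $q(u)=u$ is a fixed point of this task. Its Jacobian satisfies
$$(J_\sigma z)(u)=\mathbb E_{\mu_u}[f_r'(y)z(y)],\qquad \rho(J_\sigma)\le\kappa\le c.$$

**Step 2: a gauge on the grid.** Fix $c'>c$ and write $M_\sigma=J_\sigma/c'$. The vector $z_\sigma=\sum_{j\ge0}M_\sigma^j\mathbf 1$ is finite and positive, and $z_\sigma=\mathbf 1+M_\sigma z_\sigma$.

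There are finitely many selections. Choose $\sigma$ to maximize the sum of the entries of $z_\sigma$, and choose $\tau$ with $J_\tau z_\sigma=Lz_\sigma$ on $G$. Then $d=(M_\tau-M_\sigma)z_\sigma\ge0$ and $(I-M_\tau)(z_\tau-z_\sigma)=d$. It follows that
$$
z_\tau-z_\sigma=\sum_{j\ge0}M_\tau^jd\ge d\ge0 .
$$
The choice of $\sigma$ forces $d=0$. Therefore $Lz_\sigma=J_\sigma z_\sigma\le c'z_\sigma$ on $G$.

Set $\psi=Lz_\sigma$. For $(r,y)\in R\times G$, the point mass at $(r,y)$ belongs to $\Pi(f_r(y))$. Consequently
$$
f_r'(y)\,\psi(y)\le c'f_r'(y)\,z_\sigma(y)\le c'\,\psi(f_r(y)). \tag{9}
$$

**Step 3: the limit.** Take increasing sequences $G_n$ and $R_n$ as in Step 1, with unions dense in $U$ and $\mathcal R$. Apply Step 2 with $c'=c+1/n$. This gives positive concave functions $\psi_n$ on increasing intervals $D_n$ whose interiors cover $U$. Since Eq. (9) is homogeneous, we may normalize $\psi_n(u_0)=1$ at a fixed $u_0\in G_1$.

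Let $H\subset U$ be a compact interval containing $u_0$. It lies in the interior of some $D_N$. Put $\delta=\operatorname{dist}(H,\partial D_N)/|D_N|>0$. For $u,u'\in H$, the point $u$ is a convex combination of $u'$ and an endpoint of $D_N$, with weight at least $\delta$ on $u'$. Hence $\psi_n(u)\ge\delta\psi_n(u')$ for $n\ge N$, and so $\delta\le\psi_n\le1/\delta$ on $H$.

Concave functions that are locally uniformly bounded are locally uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a positive concave function $\psi$ on $U$. Eq. (9) passes to the limit, with factor $c$, on a dense subset of $\mathcal R\times U$. It extends to all of $\mathcal R\times U$ by (P1) and the continuity of $\psi$. Thus $\psi$ is a gauge with factor $c$.

Statements 1 and 2 now follow from Lemma 4.1 with $c=\kappa$. Statement 3 follows from Lemma A.2. ∎

### Proof of Lemma 4.3

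Choose a small $\eta>0$ and put $\mathcal R'=(r_--\eta,r_++\eta)$. Then choose $\gamma'>\gamma$ close enough to $\gamma$ that
$$\kappa(h,\gamma',\mathcal R')\le1\qquad\text{and}\qquad(\gamma'-\gamma)\sup_{v\in X}|v|\le\eta.$$
By Theorem 4.2, there is a gauge with factor $1$ for $(\gamma',\mathcal R')$. Let $w$ be its weight.

For $v\in X$ and $r\in\mathcal R$, the number $r'=r-(\gamma'-\gamma)v$ lies in $\mathcal R'$. Taking $r=(1-\gamma)v$ shows that $X\subset\mathcal R'/(1-\gamma')$, so $w$ is defined on $X$. By Eq. (4),
$$w(r+\gamma v)=w(r'+\gamma'v)\ge\gamma'w(v).$$
The restriction of the gauge is therefore a gauge for $(\gamma,\mathcal R)$ with factor $\gamma/\gamma'<1$. ∎

### Proof of Lemma 4.4

We use the following special case of Tsitsiklis (1994, Lemma 1). Let $\xi_t$ be uniformly bounded martingale differences, and let the step sizes be as in our statement. Then the recursion $e_{t+1}=(1-\eta_t)e_t+\eta_t\xi_t$, with $e_0=0$, tends to zero almost surely.

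By Lemma A.1, the iterates and sampled targets stay in a compact subset of $h(\mathbb R)$. We may thus write each sampled target as $T_hq_t+\xi_t$, with $\xi_t$ as above. The difference $x_t=q_t-e_t$ satisfies
$$x_{t+1}=(1-\eta_t)x_t+\eta_tT_hq_t.$$
Let $\bar q=\limsup_tq_t$, taken entrywise. Since $e_t\to0$ and $\sum_t\eta_t=\infty$, almost surely
$$
\bar q=\limsup_tx_t\le\limsup_tT_hq_t\le T_h\bar q .
$$
The last step uses monotonicity and continuity. Lemma A.1 and uniqueness give $\bar q\le q_h$. Symmetrically, $\liminf_tq_t\ge q_h$. The same argument with $\eta_t=1$ and $\xi_t=0$ covers value iteration. ∎

### Proof of Corollary 4.5

For $\mathcal R=\mathbb R$, Eq. (4) says that $\gamma\sup w\le c\inf w$. After normalizing $\inf w=1$, we see that a gauge with factor $c$ exists exactly when some concave $\psi$ satisfies $\phi\le\psi\le(c/\gamma)\phi$. This holds exactly when $\hat\phi\le(c/\gamma)\phi$, and Theorem 4.2 gives the formula.

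A positive concave function on $\mathbb R$ is constant. If $h(\mathbb R)=\mathbb R$, we therefore have $\hat\phi=\sup h'$, and so
$$\kappa=\gamma\,\frac{\sup h'}{\inf h'}=\gamma L_hL_{h^{-1}}.$$

If $h$ is well posed for every $\gamma$, then $\gamma\sup(\hat\phi/\phi)\le1$ for every $\gamma<1$, so $\phi$ is concave. If $\phi$ is concave, then $\psi=\phi$ is a gauge with factor $\gamma$, and we may take $g=h^{-1}$.

It remains to compare the concavity of $\phi$ with that of $\log h'=\log\phi\circ h$. If either function is concave, both are locally Lipschitz, and $(\log h')'(x)=\phi'(h(x))$ almost everywhere. One derivative is thus nonincreasing exactly when the other is. ∎

### Proof of Theorem 4.6

By Theorem 4.2, there is a gauge $\psi$ with factor $1$. Let $w$ be its weight, and let $n\ge1$ be the least integer with $\gamma^n\le1/2$, so that $\gamma^n>\gamma/2$.

For $x\in[0,m)$, the point $z=-\gamma^nx/(1-\gamma^n)$ lies in $X$. Applying $v\mapsto(1-\gamma)z+\gamma v$ a total of $n$ times sends $x$ to $0$. By Eq. (4), $w(0)\ge\gamma^nw(x)\ge\frac\gamma2w(x)$.

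Positivity and concavity give $\psi(h(x))\ge\psi(0)E(x)$, where $E(x)=1-h(x)/h(m)$. Combining the two bounds,
$$
h'(x)=\frac{\psi(h(x))}{w(x)}\ge\frac\gamma2\,h'(0)\,E(x).
$$
Hence $E'\le-\frac{\gamma\Lambda}{2m}E$. Since $E(0)=1$, this gives $E(m/2)\le e^{-\gamma\Lambda/4}$.

For the converse, take $h(x)=\operatorname{sign}(x)(1-e^{-\lambda|x|/m})$ with $\lambda>0$. Its derivative is log-concave, so it is always well posed. Here $\Lambda=\lambda/(1-e^{-\lambda})$, which is at least $\lambda$ and takes every value in $(1,\infty)$. Finally,
$$E(m/2)=\frac{e^{-\lambda/2}}{1+e^{-\lambda/2}}\ge\frac12e^{-\Lambda/2}.\qquad∎$$

## C Proofs for Square-Root and Logarithmic Transforms

Throughout this section $h$ is mild, $\alpha=\ell/(1-\gamma)$ and $\beta=b/(1-\gamma)$. Thus $X=(-\alpha,\beta)$.

We record some properties of $W_m$. It satisfies $W_m(0)=1$ and $W_m(m)=0$. It is positive on $[0,m)$ and negative beyond $m$. For fixed $x>0$, it is continuous and strictly increasing in $m$. Its right derivative in $x$ is
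$$
W_m'(x^+)=\frac{k'(x^+)\,\big(h(m)-h(x)\big)-h'(0)}{h(m)}. \tag{10}
$$
On $(0,m)$, both factors in the product are nonnegative and nonincreasing. Hence **$W_m$ is concave on $[0,m]$**.

**Lemma C.1.** *If $K(\ell,b)\le1$ and $K(b,\ell)\le1$, there is a gauge with factor $1$ for $(\gamma,(-\ell,b))$.*

*Proof.* Since $h$ is odd, reflection turns a gauge for $\mathcal R$ into one for $-\mathcal R$. We may therefore assume $\ell\le b$. For a parameter $m\in[\alpha,\beta]$ to be chosen, define
$$
w(x)=\begin{cases}W_\beta(x),&0\le x<\beta,\\ W_m(-x),&-\alpha<x\le0.\end{cases}
$$
This is the weight of the tent function
$$\psi(u)=h'(0)\min\left\{1-\frac u{h(\beta)},\ 1+\frac u{h(m)}\right\},$$
which is positive and concave on $U$. It remains to show that $w(y)\ge\gamma w(v)$ whenever $y=r+\gamma v$ with $v\in X$ and $r\in(-\ell,b)$.

**Case 1: $W_\beta(b)\le1$.** Take $m=\beta$, so that $w(x)=W_\beta(|x|)$. Let $t=\gamma|v|+(1-\gamma)\beta$. Then $|y|\le t$ and $b\le t\le\beta$. Since $W_\beta(b)\le W_\beta(0)$, concavity gives $W_\beta(t)\le W_\beta(0)$. Using concavity twice more,
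$$
w(y)\ge\min\{W_\beta(0),W_\beta(t)\}=W_\beta(t)\ge\gamma W_\beta(|v|)=\gamma w(v).
$$

**Case 2: $W_\beta(b)>1$.** By concavity, $W_\beta\ge1$ on $[0,b]$, and in particular $W_\beta(\ell)\ge1$. Let $m$ be the least number in $[\alpha,\beta]$ with $W_m(\ell)\ge1$. We claim that
$$
\text{(a)}\quad w\ge1\ \text{ on }[-\ell,b],\qquad\qquad\text{(b)}\quad\gamma w\le1\ \text{ on }X\cap[-b/\gamma,\ \ell/\gamma].
$$

Claim (a) follows from concavity on each side of zero. On the nonnegative side, claim (b) is the hypothesis $K(\ell,b)\le1$. On the negative side there are two possibilities.

- If $m=\alpha$, then (b) is the hypothesis $K(b,\ell)\le1$.
- If $m>\alpha$, then $W_m(\ell)=1$ by minimality and continuity. Concavity gives $W_m\le1$ on $[\ell,m]$. On $[0,\ell]$ we have $W_m\le W_\beta\le1/\gamma$.

We now verify the required inequality for $v\ge0$. The argument uses only (a), (b), $w(0)=1$, and the positivity and concavity of $w$ on each side of zero. Its mirror image therefore covers $v\le0$.

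If $r\ge0$, then $y=\gamma v+(1-\gamma)z$ with $z=r/(1-\gamma)\in[0,\beta)$. Concavity and positivity give $w(y)\ge\gamma w(v)$.

If $r<0$, put $v_0=-r/\gamma\in(0,\ell/\gamma)$, so that $y=\gamma(v-v_0)$. When $v\le v_0$, we have $y\in[r,0]$, and (a) and (b) give $w(y)\ge1\ge\gamma w(v)$.

When $v>v_0$, consider $f=w-1$ on $[0,\beta)$. It is concave with $f(0)=0$, so $f(x+x')\le f(x)+f(x')$ and $f(\gamma x)\ge\gamma f(x)$. Together with (b), these give
$$
\gamma w(v)\le\gamma w(v_0)+\gamma f(v-v_0)\le1+f\big(\gamma(v-v_0)\big)=w(y).\qquad∎
$$

### Proof of Theorem 5.2

**(3) implies (2).** Let $0<\ell_0<\ell$ and $0<b_0<b$. For $0<x\le\ell_0/\gamma$,
$$\gamma W_{b_0/(1-\gamma)}(x)<\gamma W_\beta(x)\le1,$$
and at $x=0$ the left side equals $\gamma<1$. The maximum in Eq. (7) is attained, so $K(\ell_0,b_0)<1$. Likewise $K(b_0,\ell_0)<1$.

The function $K$ is jointly continuous in $(\gamma,\ell,b)$, so both inequalities persist in a neighborhood of $(\gamma,\ell_0,b_0)$. By Lemma C.1 and Theorem 4.2, $\kappa\le1$ in that neighborhood. Lemma 4.3 then gives $\kappa(h,\gamma,(-\ell_0,b_0))<1$.

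**(2) implies (1).** A task has finitely many rewards, so they lie in some $(-\ell_0,b_0)$. Theorem 4.2 applies.

**(1) implies (3).** Suppose $K(\ell,b)>1$. By continuity, there are $v\in(0,\ell/\gamma)$ and $b_0\in(0,b)$ such that $\gamma W_{\beta_0}(v)>1$, where $\beta_0=b_0/(1-\gamma)$. In particular $v<\beta_0$, so $\theta=h(v)/h(\beta_0)$ lies in $(0,1)$. Consider the following single-action task:

- State $s_1$ is absorbing, with reward $b_0$.
- State $s_0$ moves to $s_1$ with probability $\theta$ and reward $b_0$. Otherwise it stays at $s_0$, with reward $-\gamma v$.

All rewards lie in $(-\ell,b)$. The table $q=(h(v),h(\beta_0))$ is a fixed point, because $b_0+\gamma\beta_0=\beta_0$ and $\theta h(\beta_0)+(1-\theta)h(0)=h(v)$. Its Jacobian is triangular, with
$$
J(s_0,s_0)=(1-\theta)\,\gamma\,\frac{h'(0)}{h'(v)}=\gamma W_{\beta_0}(v)>1 .
$$
Lemma A.2 gives three fixed points. If instead $K(b,\ell)>1$, we exchange $\ell$ and $b$ in this construction and negate all rewards. This also proves the last sentence of the theorem. ∎

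### Proof of Corollary 5.3

Eq. (8) states that $k(\ell/\gamma)\le1/\gamma$. Suppose that it holds. Then $W_m\le k\le1/\gamma$ on $[0,\ell/\gamma]$ for every $m$, so $K(\ell,b)\le1$ for every $b$.

For $\ell/\gamma\le x<\alpha$, concavity of $k$ gives
$$k'(x^+)\le\frac{k(\ell/\gamma)-1}{\ell/\gamma}\le\frac1\alpha.$$
Also $h(\alpha)-h(x)\le\alpha h'(0)$, so Eq. (10) gives $W_\alpha'(x^+)\le0$. Since $W_\alpha\le0$ beyond $\alpha$, we conclude that $W_\alpha\le1/\gamma$ on all of $[0,\infty)$. Thus $K(b,\ell)\le1$ for every $b$. Each task has rewards in some $(-\ell,b)$, and Theorem 5.2 applies.

Suppose now that Eq. (8) fails, and choose $v\in(0,\ell/\gamma)$ with $\gamma k(v)>1$. Use the two-state task above, but give reward $-\gamma v$ on both transitions from $s_0$, and set
$$\theta=\frac{h(v)}{h\big(\gamma(\beta_0-v)\big)}.$$
The concave function $k$ grows at most linearly, so $h$ is unbounded, and $\theta\downarrow0$ as $b_0\to\infty$. For large $b_0$, the table $(h(v),h(\beta_0))$ is again a fixed point, with $J(s_0,s_0)=(1-\theta)\gamma k(v)>1$. Lemma A.2 gives three fixed points.

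For the range $(-\infty,\ell)$, sufficiency follows because the third condition of Theorem 5.2 is symmetric in $\ell$ and $b$. Necessity follows by negating the rewards of this counterexample. ∎

### Proof of Corollary 5.4

By Eq. (10), the stated inequality is equivalent to $W_m'(0^+)\le1/m$. Put $x_\gamma=(1-\gamma)m/\gamma$, so that $1/\gamma=1+x_\gamma/m$. By Theorem 5.2, $h$ is well posed at discount factor $\gamma$ exactly when
$$W_m\le1+x_\gamma/m\quad\text{on }[0,x_\gamma].$$
If $W_m'(0^+)\le1/m$, then $W_m(x)\le1+x/m$ for all $x\ge0$, so this condition holds for every $\gamma$. Otherwise $W_m(x)>1+x/m$ for all small $x>0$, and the condition fails at $x=x_\gamma$ when $\gamma$ is close to $1$. ∎
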